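# A Canonical and Stable Approach to Soft Mode Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode clustering attaches one cluster to each mode of a density, and the clusters can jump when a mode is created. We show that a soft assignment removes this instability. For continuous densities on $\mathbb R^d$ that vanish at infinity and have finitely many modes, we prove the following.

(i) If $d\ge2$, no hard clustering rule is continuous, provided it uses at most as many clusters as there are modes and keeps the components of $\{p>0\}$ apart.

(ii) Every such density is a canonical mixture of unimodal densities, one per mode. The resulting assignments are hitting probabilities with no tuning parameter.

(iii) Over a Hölder ball on the unit cube, a sup-norm perturbation of size $\epsilon$ moves this mixture by $O(\epsilon\log(1/\epsilon))$ in Wasserstein distance. No Morse or gap condition is needed.

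(iv) If $d\ge3$ and the ball is large enough, no soft rule meeting the two requirements in (i) does better.

(v) If $d\ge2$ and the ball is large enough, the minimax risk for the mixture has exact order $\log n\,(\log n/n)^{\beta/(2\beta+d)}$, where $\beta$ is the smoothness. A kernel estimator attains this rate without removing any spurious modes.

## 1. Introduction

In mode clustering, two points belong to the same cluster when gradient ascent on the density takes them to the same mode. Chen, Genovese and Wasserman (2016) built a full procedure around this idea. They added a soft assignment based on hitting probabilities, a connectivity measure, a bandwidth rule and a size threshold for spurious clusters. They rejected mixture-based soft clustering because a density has many mixture representations.

Their consistency theorem concerns the number and location of nondegenerate modes. It leaves a basic question open. Two modes may be about to merge, or a plateau may carry many shallow bumps, and the data cannot rule this out. Is there a notion of mode clustering that can be estimated *uniformly*, whatever the configuration of the modes?

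We show that for $d\ge2$ the answer is no for hard clustering and yes for soft clustering. The soft clustering comes from a random walk that climbs the region under the graph of the density. It has a closed form, and it singles out one mixture representation of each density. Over sufficiently large Hölder balls, we find its exact minimax rate when $d\ge2$. When $d\ge3$, we show that its modulus of continuity has the best order among all rules that meet two minimal requirements.

*Related Work.* The population clusters are formalized in Chacón (2015). Chen, Genovese and Wasserman (2017) prove their stability under Morse–Smale conditions. The cluster tree (Hartigan, 1975) is stable without such conditions (Eldridge et al., 2015; compare Carlsson and Mémoli, 2010), but a tree does not assign points to clusters. The stability theorems for flat clusterings in Chazal et al. (2013) and Rolle and Scoccola (2024) need a gap in the persistence diagram and a threshold inside it. Other methods soften the output through a chosen temperature, perturbation or distribution of levels (Bonis and Oudot, 2018; Bendich et al., 2020; Li and Wade, 2026). Aragam et al. (2020) identify nonparametric mixtures under separation conditions. Kleinberg (2002) proves an impossibility theorem from different axioms.

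Unimodal decompositions with a minimal number of components appear in Baryshnikov and Ghrist (2011) and Huntsman (2018). Decompositions into layers appear in Thomann et al. (2015). Our weights use excess mass (Müller and Sawitzki, 1991), which Stuetzle and Nugent (2010) use for pruning. Our walk is a relative of nested sampling (Skilling, 2006). The formula for the weights is a tree version of the product-limit formula (Kaplan and Meier, 1958), and its uniqueness parallels that of coarsening-at-random models (Gill et al., 1997). The interlaced hierarchies in the proof of Theorem 4 were suggested by Kalton (2007).

*Outline.* Section 2 fixes notation. Section 3 gives the impossibility theorem and the canonical soft clustering. Section 4 treats stability and Section 5 treats estimation. Section 6 returns to the basins of attraction. Proofs are collected in the appendix.

## 2. Review of Modes and Clusters

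Let $\mathcal P$ be the set of continuous densities on $\mathbb R^d$ that tend to zero at infinity and have finitely many modes. A *mode* is a connected component of $\{p\ge t\}$, for some $t>0$, on which $p$ equals $t$. For a Morse function the modes are the local maxima, but plateaus are also allowed.

Let $m_1,\dots,m_k$ be the modes of $p$. A *cluster at level* $t\ge0$ is a connected component of $\{p>t\}$. Every cluster contains a mode, since $p$ attains its maximum over it. Let $C_j(t)$ be the cluster at level $t$ that contains $m_j$, and define the *merge heights*
$$b_j(x)=\sup\{t:x\in C_j(t)\},\qquad b_{ij}=b_j(m_i),$$
with $\sup\emptyset=0$. Thus $b_{jj}=p(m_j)$. Clusters are path connected, so $x\in C_j(t)$ exactly when $t<b_j(x)$.

For $i\ne j$ we have $b_{ij}<b_{jj}$. Otherwise the closures of $C_j(t)$, as $t\uparrow b_{jj}$, would decrease to a connected subset of $\{p\ge b_{jj}\}$ containing both modes.

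The *excess mass* of $C_j(t)$ is
$$E_j(t)=\int_{C_j(t)}(p(x)-t)\,dx,\qquad 0\le t<b_{jj},$$
and we set $E_j(0-)=1$.

We write $|A|$ for Lebesgue measure and $\mathsf{TV}(f,g)=\frac12\|f-g\|_1$. For $\beta>0$, let $\Sigma(\beta,L)$ consist of the $p\in\mathcal P$ that vanish outside $[0,1]^d$ and whose Hölder norm of order $\beta$ on $\mathbb R^d$ is at most $L$. The number of modes is unbounded over this class once $L$ is large.

## 3. Soft Clustering

A *soft clustering* of $p$ is a finite mixture representation $\Lambda=\{(\pi_j,f_j)\}$, with $p=\sum_j\pi_jf_j$. This is the same as giving an assignment vector $a_j(x)=\pi_jf_j(x)/p(x)$. The clustering is *hard* if the $a_j$ take only the values 0 and 1.

We compare soft clusterings by the Wasserstein distance between their mixing measures, as is usual for mixtures (Nguyen, 2013; Aragam et al., 2020):
$$W(\Lambda,\Lambda')=\min_\gamma\sum_{j,l}\gamma_{jl}\,\mathsf{TV}(f_j,f'_l).$$
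The minimum is over couplings $\gamma$ of $\pi$ and $\pi'$. This distance ignores labels and allows different numbers of clusters. It is at least the total variation distance between the two underlying densities.

A *rule* assigns a soft clustering $\Lambda(p)$ to each density $p$. We call it *admissible* if it meets two requirements.

- **(R1)** $\Lambda(p)$ has at most as many components as $p$ has modes.
- **(R2)** Each component is concentrated on one connected component of $\{p>0\}$.

The basins of attraction satisfy both whenever they partition the population. The next theorem shows that their instability is shared by every admissible hard rule.

**Theorem 1 (Hard rules are unstable).** *Let $d\ge2$. There is a two-parameter family of smooth densities on $[0,1]^d$, each with at most two modes, on which every admissible hard rule is discontinuous from the sup norm to $W$. For each such rule, the minimax risk in $W$ over this family is bounded below by a positive constant that does not depend on the sample size.*

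### 3.1 The Canonical Soft Mode Clustering

Let $H=\{(x,t):0<t<p(x)\}$ be the region under the graph of $p$. It has volume one. For $z=(x,t)\in H$, let $C(z)$ be the cluster at level $t$ that contains $x$, and let
$$A(z)=\{(y,s):\ y\in C(z),\ t<s<p(y)\}$$
be the part of the hill that lies above $z$.

The *ascending walk* moves from $Z_\ell$ to a uniformly distributed point $Z_{\ell+1}$ of $A(Z_\ell)$. Eventually $C(Z_\ell)$ contains only one mode, and we say that the walk *ends* at that mode. To cluster $x$, start at $(x,T)$ with $T$ uniform on $(0,p(x))$, and record the probability of ending at each mode.

These probabilities have a closed form. Define
$$\pi_j=\prod_b\frac{E_j(b)}{E_j(b-)},\qquad \Pi_j(t)=\sum_{i:\,b_{ij}>t}\pi_i,\qquad f_j(x)=\int_0^{b_j(x)}\frac{dt}{\Pi_j(t)},\tag{1}$$
where the product runs over the distinct values among $\{b_{ij}:i\neq j\}$. In words, whenever a cluster splits, its weight is divided in proportion to excess mass. We call $\Lambda^*(p)=\{(\pi_j,f_j)\}$ the *canonical* soft clustering.

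**Theorem 2 (Identification).** *Let $p\in\mathcal P$. Then $\Lambda^*(p)$ is a soft clustering of $p$ that satisfies (R1) and (R2). Its assignment $a_j(x)$ is the probability that the ascending walk from $x$ ends at $m_j$. It is the only pointwise representation $p=\sum_{j=1}^k\pi_jf_j$, with positive weights, that has the following properties.*

- **(U1)** *$f_j=F_j\circ b_j$ for a continuous, strictly increasing $F_j$ with $F_j(0)=0$.*
- **(U2)** *For $i\ne j$, $f_i=f_j$ outside $C_i(b_{ij})\cup C_j(b_{ij})$.*

By (U1), the upper level sets of $f_j$ are the clusters of $p$ around $m_j$, so $f_j$ is unimodal. By (U2), two components differ only on the two clusters that tell their modes apart.

For example, with two modes merging at height $b$,
$$\pi_j=\frac{E_j(b)}{E_1(b)+E_2(b)},\qquad f_j=\min(p,b)+\frac{(p-b)1_{C_j(b)}}{\pi_j}.$$
When the valley is shallow, both components are close to $p$. This is how the number of clusters can change continuously.

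### 3.2 Cluster Connectivity

The overlap of two components is a natural measure of connectivity. By (1) and (U2), $\min(f_i,f_j)=F_j(\min(b_j,b_{ij}))$, so
$$\Omega_{ij}=\int\min(f_i,f_j)=\int_0^{b_{ij}}\frac{|C_j(t)|}{\Pi_j(t)}\,dt .$$
Chen, Genovese and Wasserman (2016) liken their connectivity to a misclassification rate. Here the relation is exact: $\Omega_{ij}$ is twice the Bayes error for $f_i$ against $f_j$ under equal priors.

## 4. Stability

The next theorem is our main result. It places no restriction on the number of modes of the perturbed density $q$.

**Theorem 3 (Stability).** *Let $p,q\in\mathcal P$ and $\|p-q\|_\infty\le\epsilon$, with $\epsilon>0$. Write $W^*=W(\Lambda^*(p),\Lambda^*(q))$.*

1. *(General bound) If $p$ has $k$ modes and $\eta=\int\min(p,2\epsilon)$, then*
$$W^*\le6\eta\,\bigl(2+\log(k/\eta)\bigr).$$
2. *(Hölder densities) If $p\in\Sigma(\beta,L)$ and $\epsilon\le1/2$, then $W^*\le C\epsilon\log(1/\epsilon)$, where $C$ depends only on $d,\beta,L$.*
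3. *(Nondegenerate modes) Suppose $p$ has compact support, and each mode is a point near which $p$ is $C^2$ with negative definite Hessian. Then $W^*\le C_p\,\epsilon$.*

The constants in the first bound do not depend on the dimension. The proof couples the two ascending walks. The coupling may well fail high up in the tree. But a failure at $z$ affects only the fraction $S(z)$ of a component that lies above $z$, and the occupation density of the walk is at most $1/S(z)$. These two factors cancel, so the total error is bounded by a constant times the error of one step.

The logarithm cannot be removed by choosing another rule.

**Theorem 4 (Optimality).** *Let $d\ge3$ and let $\Lambda$ be any admissible rule on $\mathcal P$.*

1. *For $k>16^3$ and $\epsilon>0$, there are smooth densities $p,q$ on $[0,1]^d$, with at most $k$ modes and $\|p-q\|_\infty\le\epsilon$, such that*
$$W(\Lambda(p),\Lambda(q))\ge c_d\min(1,\epsilon\log k).$$
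2. *For $\beta>0$, $L\ge L_0$ and $\epsilon\le\epsilon_0$, there are $p,q\in\Sigma(\beta,L)$ with $\|p-q\|_\infty\le\epsilon$ such that*
$$W(\Lambda(p),\Lambda(q))\ge c\,\epsilon\log(1/\epsilon).$$
*The positive constants $L_0,\epsilon_0,c$ depend only on $d$ and $\beta$.*

Stability also limits the ambiguity of mixture-based clustering. Every representation by unimodal components with little overlap is close to the canonical one.

**Corollary 5.** *Let $p\in\Sigma(\beta,L)$ be a finite mixture $\sum_jw_jg_j$, where each $g_j\in\mathcal P$ has one mode. If $p-\max_jw_jg_j\le\epsilon\le1/4$ everywhere, then*
$$W\bigl(\Lambda^*(p),\{(w_j,g_j)\}\bigr)\le C(d,\beta,L)\,\epsilon\log(1/\epsilon).$$

## 5. Consistency

Let $X_1,\dots,X_n$ be an i.i.d. sample from $p$, and let $\hat p_h$ be the kernel density estimator with bandwidth $h$. We take a product kernel that is continuous, compactly supported and piecewise polynomial, has integral one, and has vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Let $\tilde p_h$ be the positive part of $\hat p_h$, normalized to be a density.

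**Theorem 6 (Minimax rate).** *Let $d\ge2$, $\beta>0$ and $L\ge L_0(d,\beta)$. As $n\to\infty$,*
$$\inf_{\hat\Lambda}\ \sup_{p\in\Sigma(\beta,L)}\mathbb E\,W(\hat\Lambda,\Lambda^*(p))\ \asymp\ \log n\,\Bigl(\frac{\log n}{n}\Bigr)^{\beta/(2\beta+d)},$$
*where the infimum is over all estimators. The rate is attained by $\Lambda^*(\tilde p_h)$ with $h=(\log n/n)^{1/(2\beta+d)}$. The upper bound also holds for $d=1$.*

The two logarithms have different sources. The inner one is the cost of finding a narrow pass across a valley. The outer one is the depth of a hierarchy of such valleys.

### 5.1 Bandwidth Selection

The bandwidth in Theorem 6 is the usual one for estimating $p$ in sup norm. No derivative has to be estimated.

Consider a compactly supported $C^3$ density with finitely many nondegenerate modes, and a second-order kernel. Part 3 of Theorem 3 gives the error $O_P((\log n/n)^{2/(d+4)})$. This is smaller than $n^{-2/(d+6)}$, the rate that Theorem 1 of Chen, Genovese and Wasserman (2016) gives for the locations of the modes.

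### 5.2 Clustering Noise

The estimator keeps every spurious mode. To see why this is harmless, let $\Lambda^*(q)=\{(\pi'_l,f'_l)\}$ be an estimate with assignments $a'_l$ and error $W^*$. Put $\theta=\min_{i\ne j}(1-\Omega_{ij})$, with $\theta=1$ if $k=1$, and let $f_{\sigma(l)}$ be the true component nearest to $f'_l$.

By Markov's inequality, an optimal coupling puts mass at most $2W^*/\theta$ on pairs with $\mathsf{TV}(f_j,f'_l)\ge\theta/2$. Every other pair has $\sigma(l)=j$. So the estimated components that resemble no true component have total weight at most $2W^*/\theta$.

The two joint laws of a point and its label then differ by at most $W^*+2W^*/\theta$ in total variation. Since $\mathsf{TV}(p,q)\le W^*$, the assignment vectors satisfy
$$\int\sum_j\Bigl|a_j(x)-\sum_{l:\,\sigma(l)=j}a'_l(x)\Bigr|\,p(x)\,dx\le\frac{8W^*}{\theta}.$$

**Remark.** Part 1 of Theorem 3 also applies with $p$ and $q$ exchanged. Any valid sup-norm confidence band centered at $q\in\mathcal P$ therefore gives a confidence ball for $\Lambda^*(p)$ whose radius can be computed from $q$.

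## 6. Recovering the Basins of Attraction

If gradient ascent takes $x$ to $m_j$, then $b_j(x)=p(x)$, and (1) gives $a_j(x)\ge1-\max_{i\ne j}b_{ij}/p(x)$. So $\Lambda^*$ agrees with the basins well above the saddles. At lower levels it uses only the cluster tree and ignores the direction of the gradient. That information can be restored at the price of a resolution parameter $r\in(0,1)$.

Let $K_r$ be a smooth probability kernel that is positive exactly on the open ball of radius $r$, and put $p_r=p*K_r$. Let $\Phi_p$ be the time-$1/r$ map of the gradient flow of $p_r$. Given $x$ with $p(x)>0$, draw $Y$ from the density
$$y\mapsto K_r(\Phi_p(x)-y)\,p(y)\big/p_r(\Phi_p(x)).$$
This is one step, started at $\Phi_p(x)$, of the Markov process of Chen, Genovese and Wasserman (2016). Then start the ascending walk at $(Y,T)$, with $T$ uniform on $((1-r)p(Y),p(Y))$. Let $a^r_j(x)$ be the probability of ending at $m_j$, and let $\Lambda^r(p)$ be the resulting soft clustering. It satisfies (R1), but it need not satisfy (R2).

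**Theorem 7 (Stable approximation of the basins).** *Let $p,q\in\mathcal P$ vanish outside $[0,1]^d$.*

1. *If $p$ has $k$ modes and $\|p-q\|_\infty\le\epsilon\le1/2$, then $W(\Lambda^r(p),\Lambda^r(q))\le C_r\,\epsilon\log(k/\epsilon)$. The constant depends only on $d$, $r$ and $K_r$.*
2. *If $p$ is $C^2$ and its ascent path from $x$ converges to a point of $m_j$, then $a^r_j(x)=1$ for all sufficiently small $r$.*

## 7. Conclusion

In two or more dimensions, an admissible clustering rule can be stable only if it is soft. The ascending walk gives such a rule, along with an identifiable mixture and a connectivity measure. Its plug-in estimator is minimax optimal without a denoising step.

Theorem 4 uses three dimensions to let connections pass over one another. We do not know the optimal modulus among all admissible rules when $d\le2$. The rate in Theorem 6 also deteriorates with $d$, as it must for a loss that controls the density itself.

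## Appendix: Proofs

We use one elementary bound twice. Suppose $\Lambda$ and $\Lambda'$ are described by nonnegative functions $\alpha_i=\pi_if_i$ and $\alpha'_i=\pi'_if'_i$ over a common index set, where zero and repeated components are allowed. Then
$$W(\Lambda,\Lambda')\le2\sum_i\|\alpha_i-\alpha'_i\|_1.\tag{2}$$
Indeed, matching weight $\min(\pi_i,\pi'_i)$ within the $i$th pair costs at most $\|\alpha_i-\alpha'_i\|_1$. The unmatched weight is $\frac12\sum_i|\pi_i-\pi'_i|$.

### Proof of Theorem 1

**Step 1: The family.** For $\theta$ in the closed unit disc of $\mathbb R^2\times\{0\}\subset\mathbb R^d$, put
$$U_\theta(x)=\|x\|^4-2\langle\theta,x\rangle^2+\|\theta\|^4.$$
Let $p_\theta$ be proportional to $\exp(-1/(1-U_\theta))$ where $U_\theta<1$, and zero elsewhere. These densities are smooth and continuous in $\theta$. Their supports lie in a common ball, so one rescaling places them in the unit cube.

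The critical points of $U_\theta$ are $0$ and $\pm\theta$, and the modes of $p_\theta$ are $\pm\theta$. When $\|\theta\|=1$, $p_\theta$ vanishes on the hyperplane $\langle\theta,x\rangle=0$. Then (R1) and (R2) force the partition by the sign of $\langle\theta,x\rangle$.

**Step 2: Encoding a partition.** A hard clustering of $p$ with at most two components is given by a function $c:\mathbb R^d\to\{\pm1\}$, up to sign. Suppose that $(p,c)$ and $(p',c')$ are at $W$-distance $w$.

Since $\mathsf{TV}(f_j,f'_l)$ is at least the $f_j$-probability that $c'\ne l$, the label $c'$ equals a function of $c$ outside a set of $p$-probability $w$. Likewise, $c$ equals a function of $c'$ outside a set of $p'$-probability $w$, and hence of $p$-probability at most $2w$. Either one of these two functions is a bijection or both are constant. In both cases $c=\pm c'$, with a fixed sign, outside a set of $p$-probability $3w$. Hence
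$$\min_\pm\|cp\pm c'p'\|_1\le8w.$$

**Step 3: Lifting.** Suppose the rule is continuous in $\theta$. By Step 2 it gives a continuous map from the disc to the unit sphere of $L^1$ modulo sign. The disc is simply connected, so the map lifts to a continuous map $\theta\mapsto u_\theta$ into the sphere.

Since $p_{-\theta}=p_\theta$, we have $u_{-\theta}=\pm u_\theta$. The sign is continuous and is $+$ at $\theta=0$, so $u_{-\theta}=u_\theta$ throughout. On the boundary circle, $u_\theta=\pm\,\mathrm{sign}\langle\theta,\cdot\rangle\,p_\theta$ with a constant sign, so $u_{-\theta}=-u_\theta$. This is a contradiction.

So there are $\theta_i\to\theta$ whose clusterings stay at distance at least some $c>0$ from that of $\theta$. For each $n$, the laws of the samples converge in total variation. The two-point bound then gives minimax risk at least $c/2$. ∎

### Proof of Theorem 2

**Step 1: Existence.** Let $V_j(t)=|C_j(t)|$, and note that $E_j(t)=\int_t^\infty|C_j(t)\cap\{p>s\}|\,ds$. If no $b_{ij}$ lies in $(t,s]$, then $C_j(t)\cap\{p>s\}=C_j(s)$, because every cluster contains a mode. So between merge heights, $E_j$ is absolutely continuous with derivative $-V_j$.

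At a merge height $b$, $E_j(b-)$ is the sum of the excess masses of the level-$b$ clusters into which the cluster splits. Summing over the tree from the top down gives $\sum_j\pi_j=1$ and
$$\Pi_j(t)=\prod_{b\le t}\frac{E_j(b)}{E_j(b-)}.$$
Therefore $S_j=E_j/\Pi_j$ is continuous, with $S_j(0)=1$ and $S_j(b_{jj}-)=0$, and
$$S_j'=-V_j/\Pi_j,\qquad S_j(t)=\exp\Bigl(-\int_0^t\frac{V_j(s)}{E_j(s)}\,ds\Bigr).\tag{3}$$

Let $R_j=\{(x,t):0<t<b_j(x)\}$, so that $H=\bigcup_jR_j$. For $z=(x,t)\in R_j$, the values $E_j(t)$, $\Pi_j(t)$ and $S_j(t)$ depend only on $z$. We denote them by $E(z)$, $\Pi(z)$ and $S(z)$. Note that $E(z)=|A(z)|$. Define
$$\nu_j(z)=1\{z\in R_j\}/\Pi(z).$$
By (3), $\nu_j$ is a probability density under which the height exceeds $t$ with probability $S_j(t)$. Its $x$-marginal is $f_j$. Also $\sum_j\pi_j\nu_j=1_H$, so $\sum_j\pi_jf_j=p$.

Properties (R1), (R2) and (U1) are clear from (1). Outside $C_i(b_{ij})\cup C_j(b_{ij})$ we have $b_i=b_j\le b_{ij}$, and $\Pi_i=\Pi_j$ on $[0,b_{ij})$. This gives (U2).

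**Step 2: Uniqueness.** Take any representation satisfying (U1) and (U2), and define $\Pi_j$ from its weights. For $0<t<b_{jj}$, a boundary point $x$ of $C_j(t)$ has $p(x)=t$ and $b_i(x)=\min(t,b_{ij})$ for all $i$. Applying (U2) at such points gives $F_i=F_j$ on $[0,b_{ij}]$. Evaluating the mixture at them gives
$$t=\sum_i\pi_iF_j(\min(t,b_{ij})).$$
It follows that $F_j(t)=\int_0^tds/\Pi_j(s)$.

Since $\int f_j=1$, we have $\int_t^{b_{jj}}V_j/\Pi_j=1-\int_0^tV_j/\Pi_j$. This quantity is continuous in $t$ and is the same for all modes in $C_j(t)$. Hence
$$E_j(t)=\sum_{i:\,b_{ij}>t}\pi_i\int_t^{b_{ii}}\frac{V_i}{\Pi_i}=\Pi_j(t)\Bigl(1-\int_0^t\frac{V_j}{\Pi_j}\Bigr).$$
So $\Pi_j$ and $E_j$ jump by the same factors, where $\Pi_j(0-)=1$. This is (1).

**Step 3: The walk.** Let $T_\ell$ be the height of $Z_\ell$. The fractions of $A(Z_\ell)$ lying higher than $T_{\ell+1}$ are independent and uniform, and they bound $E(Z_{\ell+1})/E(Z_\ell)$. So $E(Z_\ell)\to0$ almost surely. Clusters containing two modes have excess mass bounded away from zero, so the walk ends at some mode $m_J$. Moreover, every $Z_\ell$ lies in $R_J$, and $T_\ell\uparrow b_{JJ}$.

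Consider a split at level $b$, and the hills above the resulting level-$b$ clusters. If $z'$ is lower than $b$, then $A(z')$ contains all of these hills or meets none of them. So the walk enters them with probabilities proportional to their volumes. Multiplying over the splits above $z$ gives
$$\mathbb P(J=j\mid Z_0=z)=\pi_j\nu_j(z).$$
Averaging over the starting height gives $\pi_jf_j(x)/p(x)$. ∎

### Proof of Theorem 3

We first record two properties of the walk. We then use a coupling to bound $W^*$ by a one-step discrepancy $\Delta$, and finally we estimate $\Delta$.

Primes denote objects built from $q$. For $z\in H\cap H'$, let
$$\delta(z)=1-\frac{|A(z)\cap A'(z)|}{\max(E(z),E'(z))}.$$
This is the total variation distance between the two transition laws at $z$. Put $\delta=1$ elsewhere. Since $|H\setminus H'|=|H'\setminus H|$, we may define
$$\Delta=\int_H\delta=\int_{H'}\delta.$$

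**Step 1: Two properties of the walk.** From now on, $Z_0$ is uniform on $H$.

*(a) Fix $z=(x,t)\in H$. Given that $z\in R_J$, the first point of the walk higher than $t$ is uniform on $A(z)$.*

Indeed, $z\in R_J$ exactly when that point exists and lies in $A(z)$. For $z'$ of height at most $t$, the set $A(z')$ either contains $A(z)$ or is disjoint from it. The initial set $H$ contains $A(z)$. So an entry into $A(z)$ is uniform, whichever step it occurs at.

*(b) If $g_\ell$ is the density of $Z_\ell$, then $\sum_{\ell\ge0}g_\ell\le1/S$ on $H$.*

For $z=(x,t)\in R_j$, the points $z'$ with $z\in A(z')$ form the part of $R_j$ below height $t$. If a partial sum of the $g_\ell$ is at most $1/S$, then by (3) the next partial sum at $z$ is at most
$$1+\int_0^t\frac{V_j(s)}{S_j(s)E_j(s)}\,ds=\frac1{S_j(t)}.$$
Induction proves (b).

**Step 2: Comparing two components.** Fix $j$ and $l$, and put $\lambda=1_{R_j}/E$ and $\lambda'=1_{R'_l}/E'$. By (3), $\nu_j=\lambda S_j$ and $\nu'_l=\lambda'S'_l$. Let
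$$\bar S(t)=\exp\Bigl(-\int_{\{\text{height}\le t\}}\max(\lambda,\lambda')\Bigr).$$
Then $\bar S\le\min(S_j,S'_l)$, and $\max(\lambda,\lambda')\bar S$ integrates to one. Since $\min(\nu_j,\nu'_l)\ge\min(\lambda,\lambda')\bar S$,
$$\mathsf{TV}(\nu_j,\nu'_l)\le\int|\lambda-\lambda'|\,\bar S\le\int(\lambda-\lambda')_+S_j+\int(\lambda'-\lambda)_+S'_l.$$
On $R_j\cap R'_l$ we have $1-\lambda'/\lambda=1-E/E'\le\delta$, and symmetrically. Therefore
$$\mathsf{TV}(\nu_j,\nu'_l)\le\int\nu_j\,\bigl(\delta+1_{(R'_l)^c}\bigr)+\int\nu'_l\,\bigl(\delta+1_{R_j^c}\bigr).\tag{4}$$

**Step 3: Coupling the walks.** Couple the starting points maximally, and couple each transition maximally for as long as the walks agree. Afterwards let them move independently. Let $N$ be the first index at which they differ, and let $J,J'$ index the modes at which they end.

Given both walks, draw $Z=(X,T)$ from $\nu_J$. Then $Z$ is uniform on $H$, so $\mathbb E\,\delta(Z)=\Delta$. We claim that $\mathbb P(Z\notin R'_{J'})\le2\Delta$.

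Let $\tau$ be the first index with $T_\tau>T$. It is finite because $T<b_{JJ}$. If $N>\tau$, $Z\in H'$ and $Z_\tau\in A'(Z)$, then the second walk enters $A'(Z)$, so $Z\in R'_{J'}$. It remains to bound the probability that these conditions fail.

Given the walks, $T\ge T_\ell$ has probability $S(Z_\ell)$. By (b),
$$\begin{aligned}\mathbb P(N\le\tau)&=\mathbb P(N=0)+\sum_{\ell\ge0}\mathbb P(N=\ell+1,\ T\ge T_\ell)\\&=|H\setminus H'|+\sum_{\ell\ge0}\mathbb E\bigl[1\{N>\ell\}\,\delta(Z_\ell)S(Z_\ell)\bigr]\\&\le|H\setminus H'|+\int_{H\cap H'}\delta=\Delta.\end{aligned}$$

Next, $\nu_J(z)=1\{z\in R_J\}/\Pi(z)$. So conditioning the first walk on $Z=z$ is the same as conditioning it on $z\in R_J$. By (a), $Z_\tau$ is then uniform on $A(z)$. The conditional probability that $z\notin H'$ or $Z_\tau\notin A'(z)$ is thus at most $\delta(z)$, which has mean $\Delta$. This proves the claim.

The same argument applies with $p$ and $q$ exchanged. Taking $x$-marginals cannot increase total variation, so (4) gives
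$$W^*\le\mathbb E\,\mathsf{TV}(\nu_J,\nu'_{J'})\le6\Delta.\tag{5}$$

**Step 4: Bounding $\Delta$.** Fix $x$ with $p(x)>2\epsilon$ and write $e(t)=E(x,t)$. For $\epsilon<t<p(x)-\epsilon$, both $C(x,t)$ and $C'(x,t)$ contain $C(x,t+\epsilon)$ and are contained in $C(x,t-\epsilon)$. So at $z=(x,t)$ we have $|A\cap A'|\ge e(t+\epsilon)$ and $\max(E,E')\le e(t-\epsilon)$. Hence
$$\delta(x,t)\le1-\frac{e(t+\epsilon)}{e(t-\epsilon)}\le\log e(t-\epsilon)-\log e(t+\epsilon).$$

For $u\in(0,1]$, the function $G=\log\max(e,u)$ is nonincreasing with values in $[\log u,0]$. The following integral telescopes:
$$\int_\epsilon^{p(x)-\epsilon}\bigl(G(t-\epsilon)-G(t+\epsilon)\bigr)\,dt\le2\epsilon\log(1/u).$$
We use $\delta\le1$ when $e(t+\epsilon)<u$, when $t$ is within $\epsilon$ of $0$ or $p(x)$, and when $p(x)\le2\epsilon$. Letting $u$ depend on $x$, we obtain
$$\Delta\le\int\min(p(x),2\epsilon)\Bigl(1+\log\frac1{u(x)}\Bigr)dx+\bigl|\{(x,t)\in H:E(x,t)<u(x)\}\bigr|.\tag{6}$$

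**Step 5: The three cases.** For part 1, take $u=\eta/k$. The part of $R_j$ above height $t$ has volume at most $E_j(t)$, so the part of $R_j$ where $E<u$ has volume at most $u$. The last term of (6) is thus at most $ku=\eta$, and $\Delta\le\eta(2+\log(k/\eta))$.

For part 2, let $\alpha=\min(\beta,1)$. If $p(x)-t\ge\epsilon$, then $p-t\ge\epsilon/2$ on a ball of radius $c\epsilon^{1/\alpha}$ around $x$. So $E(x,t)\ge u:=c'\epsilon^{1+d/\alpha}$, and the last term of (6) is at most $\epsilon$.

For part 3, choose $\rho\le1$ so that $p(m)-p(y)\asymp\|y-m\|^2$ within distance $\rho$ of each mode $m$. The cluster $C(x,t)$ contains some mode $m$. Being connected, it meets the sphere around $m$ of radius $s=\min(\rho,\|x-m\|)$. So $t\le p(m)-cs^2$, which gives $E(x,t)\ge c's^{d+2}$. Take
$$u(x)=c''\min\bigl(1,\min_j\|x-m_j\|\bigr)^{d+2}.$$
The last term of (6) vanishes, and $\log(1/u)$ is integrable over the support of $p$.

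In each case, (5) completes the proof. ∎

### Proof of Theorem 4

We build densities whose modes can be connected in any pattern. We then compare two nearby patterns, using the law of two points drawn from the same cluster.

Fix a smooth even function $\chi$ that is positive exactly on $(-1,1)$, is nonincreasing on $[0,1]$, and satisfies $\chi(s)+\chi(s-1)=1$ on $[0,1]$. The *bump* on an open interval is the affine copy of $\chi$ on it. Also fix a smooth $\psi$ that is positive exactly on $(0,1)$, equals 1 on $[\frac14,\frac34]$, and is strictly monotone on each side.

**Step 1: Slabs and wires.** For an integer $r\ge1$, let $N=2r+1$ and $M=16^N$. Let $u_1,\dots,u_M$ be the bumps on the $M$ equal subintervals of $(\frac14,\frac34)$. For the pairs $e=\{a,b\}$, let $v_e$ be the bumps on disjoint subintervals $I_e$ of $(\frac14,\frac34)$, each of length $c_0/M^2$. Put $\alpha_i=\chi(8x_3-i)$ for $i=1,2,3$, and $\Psi=\prod_{i\ne1,3}\psi(x_i)$.

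For weights $w_e\in[0,1]$, define
$$g_w=\Psi\Bigl[\alpha_1\sum_au_a(x_1)+\sum_{e=\{a,b\}}w_ev_e(x_2)\bigl\{\alpha_2\,(u_a+u_b)(x_1)+\alpha_3\,\psi(x_1)\bigr\}\Bigr].$$
Then $0\le g_w\le1$. Call the open set $\{\Psi\alpha_1u_a>0\}$ *slab* $a$, and the set where the $e$th term is positive *wire* $e$. The slabs are disjoint, the wires are disjoint, and wire $\{a,b\}$ meets no slabs other than $a$ and $b$. So two slabs lie in one component of $\{g_w>0\}$ only if they are joined by a path in the graph $\{e:w_e>0\}$.

Let $T_a$ be the connected set on which $\Psi=\alpha_1=u_a=1$. Every point of $\{g_w>0\}$ is joined to some $T_a$ by a path along which $g_w$ does not decrease. To see this, note that the coefficient of $\alpha_2$ is at most the coefficients of $\alpha_1$ and $\alpha_3$.

- If $x_3\le\frac14$, move $x_3$ to $\frac18$ and then climb the slab.
- If $x_3>\frac14$, move $x_3$ to $\frac38$, climb to a point where $\Psi=v_e=u_a=1$ with $a\in e$, and then move $x_3$ to $\frac18$.

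So every mode contains some $T_a$. If $w_{\{a,b\}}=1$, then $T_a$ and $T_b$ lie in the same mode.

Fix a smooth unimodal density $p_0$ supported in the part of the unit cube where $x_3\ge\frac23$. For $\lambda\in(0,1]$, put
$$p_w=\lambda g_w+\Bigl(1-\lambda\int g_w\Bigr)p_0.$$
It has at most $M+1$ modes, and $\|p_w-p_{w'}\|_\infty\le C_0\lambda\|w-w'\|_\infty$ with $C_0=1+\|p_0\|_\infty$.

Let $B_a$ be slab $a$ with the strips $\{x_2\in I_e\}$ removed. Each $B_a$ has the same probability $m/M$, which does not depend on $w$. For $c_0$ small, depending only on $d$, we have $m\ge c\lambda$, and the rest of $\{g_w>0\}$ has probability at most $c_0\lambda\le m/4$.

**Step 2: Pairs from the same cluster.** With $\Lambda(p_w)=\{(\pi_j,f_j)\}$, define
$$\kappa_w(a,b)=\frac1m\sum_j\pi_jf_j(B_a)f_j(B_b),$$
where $f_j(B)=\int_Bf_j$. By (R2), a component that charges some $B_a$ is concentrated on $\{g_w>0\}$. So the total mass of $\kappa_w$ lies in $[\frac34,1]$. Since $\mathsf{TV}(f\otimes f,f'\otimes f')\le2\,\mathsf{TV}(f,f')$, every set $\mathcal S$ of ordered pairs satisfies
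$$|\kappa_w(\mathcal S)-\kappa_{w'}(\mathcal S)|\le\frac2m\,W(\Lambda(p_w),\Lambda(p_{w'})).\tag{7}$$

**Step 3: A random hierarchy.** Label the slabs by a uniformly random bijection $\sigma$ onto the words of length $N$ in 16 letters. For $a\ne b$, let $\ell(a,b)$ be the first position at which their words differ. Given $\theta\in[0,1]^N$ with $\theta_1=0$ and $\theta_N=1$, set $w_{\{a,b\}}=\theta_{\ell(a,b)}$ and
$$\mu_\theta(\ell)=\mathbb E_\sigma\,\kappa_w\{(a,b):a\ne b,\ \ell(a,b)=\ell\}.$$
Three facts hold.

First, $\mu_\theta(1)=0$ by (R2), because edges of positive weight preserve the first letter.

Second, $p_w$ has at most $M/16+1$ modes, because $\theta_N=1$. Since $\pi_jf_j(B_a)\le m/M$, (R1) gives
$$\sum_a\kappa_w(a,a)\le\frac{M/16+1}{M}\le\frac18.$$

Third, if $\theta_\ell=\theta_{\ell+1}$, then
$$\mu_\theta(\ell+1)=\tfrac1{17}\bigl(\mu_\theta(\ell)+\mu_\theta(\ell+1)\bigr).\tag{8}$$
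To prove (8), apply one uniformly random permutation of the 256 two-letter blocks to positions $\ell,\ell+1$ of every word. This changes neither $w$ nor the law of $\sigma$. Two distinct blocks are sent to blocks with the same first letter with probability $15/255=1/17$.

**Step 4: Two interlaced profiles.** Take
$$\theta_\ell=\lfloor\ell/2\rfloor/r,\qquad\theta'_\ell=\lfloor(\ell-1)/2\rfloor/r.$$
Both begin at 0 and end at 1, and they differ by at most $1/r$.

The profile $\theta$ ties positions $(2,3),\dots,(2r,2r+1)$. By the three facts, $\mu_\theta$ gives the even positions mass at least $\frac34-\frac18-\frac1{17}$. The profile $\theta'$ ties positions $(1,2),\dots,(2r-1,2r)$. By (8), $\mu_{\theta'}$ gives the even positions mass at most $\frac1{17}$.

The difference exceeds $\frac12$. By (7), some $\sigma$ therefore yields densities $p,q$ with
$$\|p-q\|_\infty\le C_0\lambda/r,\qquad W(\Lambda(p),\Lambda(q))\ge m/4\ge c\lambda/4.$$

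For part 1, take the largest $r$ with $M+1\le k$, and $\lambda=\min(1,\epsilon r/C_0)$.

For part 2, take $r=\lfloor c_1\log(1/\epsilon)\rfloor$ and $\lambda=\epsilon r/C_0$. The Hölder norm of $\lambda g_w$ is at most $C\lambda M^{2\lceil\beta\rceil}$, which tends to zero with $\epsilon$ if $c_1$ is small. So $p,q\in\Sigma(\beta,L)$ once $L$ exceeds the norm of $p_0$ by one. ∎

### Proof of Corollary 5

Let $r_j=(w_jg_j-\epsilon)_+$. The sets $\{r_j>0\}$ are disjoint, open and connected, and $p-2\epsilon\le\sum_jr_j\le p$. Put $Z=\sum_j\int r_j\ge1-2\epsilon$ and $q=\sum_jr_j/Z$.

By (1), the weighted components of $\Lambda^*(q)$ are the nonzero functions $r_j/Z$. Since $\sum_j\|w_jg_j-r_j/Z\|_1\le2(1-Z)$, (2) shows that $\Lambda^*(q)$ is within $8\epsilon$ of the given mixture. Finally, $\|p-q\|_\infty\le(2+4L)\epsilon$. Part 2 of Theorem 3 applies if this is at most $1/2$, and otherwise the claim follows from $W\le1$. ∎

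### Proof of Theorem 6

Throughout, $h=(\log n/n)^{1/(2\beta+d)}$.

**Upper bound.** The function $\tilde p_h$ is continuous, compactly supported and semialgebraic. It has finitely many local maximum values, and each upper level set has finitely many components. So $\tilde p_h\in\mathcal P$.

Let $D=\|\hat p_h-p\|_\infty$. The standard sup-norm bound for kernel estimators states that $\sup_{\Sigma(\beta,L)}\mathbb E D\le Ch^\beta$ at this bandwidth (Giné and Guillou, 2002; Giné and Nickl, 2016, Section 5.1). Taking the positive part and normalizing gives $\|\tilde p_h-p\|_\infty\le CD$. Part 2 of Theorem 3, together with $W\le1$, yields
$$W(\Lambda^*(\tilde p_h),\Lambda^*(p))\le C(D+1/n)\log n.$$
Taking expectations gives the upper bound.

**Lower bound.** We use Assouad's method on a hierarchy of valleys, each of which may contain a hidden pass.

**Step 1: The densities.** For small constants $c_0,c_1$, put
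$$\epsilon=c_0h^\beta,\qquad N=\lfloor c_1\log n\rfloor,\qquad k=2^N,\qquad\lambda=4(N+1)\epsilon.$$
Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$ and $Q=[\frac14,\frac34]^d$. With $\chi$ and $\psi$ as in the proof of Theorem 4, let $p_0$ be the density proportional to $\prod_i\psi(x_i)$. It is constant on $Q$.

Bisect $[\frac14,\frac34]$ repeatedly to obtain dyadic intervals of depths $0,\dots,N$. Call the $k$ intervals of depth $N$ *cells*. For an interval $I$ of depth $\ell<N$, let $s_I$ be its midpoint. We use three smooth functions.

- The profile $g(s)$ vanishes outside $(\frac14,\frac34)$. Inside, it equals $\lambda$ except within $k^{-2}$ of the cell endpoints. It equals $(2\ell+3)\epsilon$ within $k^{-2}/2$ of $s_I$ when $I$ has depth $\ell$. Its transitions are rescaled copies of one monotone function.
- The cutoff $\zeta(y)$ is a product of unimodal functions, built in the same way. It vanishes outside $[\frac14,\frac34]^{d-1}$ and equals 1 at all points of that cube at distance at least $k^{-2}$ from its boundary.
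- The fixed function $\varphi$ is supported in $(-1,1)^{d-1}$, with $\int\varphi=0$, $|\varphi|\le1$ and $\max\varphi=1$.

Give each $I$ of odd depth less than $N$ a bit $\xi_I\in\{0,1\}$ and a position $y_I$. The position ranges over a $2h$-spaced grid in $[\frac13,\frac23]^{d-1}$ with $M\ge c/h$ points. At even depths set $\xi_I=0$. Define
$$G=\zeta(y)\Bigl[g(s)-\epsilon\sum_I\chi\Bigl(\frac{s-s_I}h\Bigr)\Bigl\{1-\xi_I\,\varphi\Bigl(\frac{y-y_I}h\Bigr)\Bigr\}\Bigr],\qquad p=G+\Bigl(1-\int G\Bigr)p_0,$$
where the sum is over intervals of depth less than $N$.

For $c_1$ small, $hk^2\to0$ and $\lambda k^{2\lceil\beta\rceil}\to0$. Then $G\ge0$, and $\int G$ does not depend on the bits or positions. The Hölder norm of $G$ is at most $Cc_0+o(1)$. So $p$ is a density with Hölder norm at most $L_0$.

**Step 2: Their clusterings.** Let $t_*$ be the value of $(1-\int G)p_0$ on $Q$. Below level $t_*$ there is a single cluster, and $\{p>t_*+\tau\}=\{G>\tau\}$ for $\tau\ge0$.

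Within each cell, $G$ is nondecreasing as $s$ moves toward the center, where it equals $\lambda\zeta(y)$. So there is one mode per cell. The two cells adjacent to $s_I$ are connected in $\{G>\tau\}$ exactly when $\tau<\tau_I$, where
$$\tau_I=\max_yG(s_I,y)=(2\ell+2+\xi_I)\epsilon$$
and $\ell$ is the depth of $I$. These heights increase strictly with depth.

Let $I_\ell(j)$ be the interval of depth $\ell$ containing cell $j$. The box $Q_\ell(j)=I_\ell(j)\times[\frac14,\frac34]^{d-1}$ has volume $v2^{-\ell}$, where $v=2^{-d}$. Put $\tau_\ell=\tau_{I_\ell(j)}$, with $\tau_{-1}=0$ and $\tau_N=\lambda$.

For $\tau_{\ell-1}\le\tau<\tau_\ell$, the cluster $C_j(t_*+\tau)$ equals $\{G>\tau\}\cap Q_\ell(j)$. We have $G\le\lambda$, with equality on all but a fraction $O(1/k)$ of this box. So the excess mass of the cluster is $v2^{-\ell}(\lambda-\tau)(1+O(1/k))$. Each factor in (1) is then $\frac12(1+O(1/k))$, and
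$$\Pi_j(t_*+\tau)=2^{-\ell}(1+O(N/k)).$$
It follows that $\pi_j\ge1/(2k)$ for large $n$, and
$$\|f_j-\min(p,t_*)-F\|_1=O(\lambda N/k)=o(\epsilon),\qquad F=\sum_{\ell=0}^Nt_\ell\,2^\ell\,1_{Q_\ell(j)},\tag{9}$$
where $t_\ell=\tau_\ell-\tau_{\ell-1}\ge\epsilon$. The function $\min(p,t_*)$ is the same for all bits and positions. For odd $\ell<N$, we have $t_\ell=(2+\xi_{I_\ell(j)})\epsilon$.

**Step 3: Separation.** Let $F'$ be the function in (9) for other bits $\xi'$ and any cell $j'$. Let $\ell_0$ be the largest depth with $I_{\ell_0}(j)=I_{\ell_0}(j')$.

For $\ell<\ell_0$, let $v\mu_\ell$ be the integral of $F$ over $Q_\ell(j)\setminus Q_{\ell+1}(j)$. Then $\mu_\ell=\frac12\sum_{i\le\ell}2^{i-\ell}t_i$, so $t_\ell=2\mu_\ell-\mu_{\ell-1}$ with $\mu_{-1}=0$. The same holds for $F'$. Hence
$$\int_{Q\setminus Q_{\ell_0}(j)}|F-F'|\ge\frac v3\sum_{\ell<\ell_0}|t_\ell-t'_\ell|.$$

If $\ell_0<N$, then $F$ puts at least $v\epsilon(N-\ell_0)$ more mass on $Q_{\ell_0+1}(j)$ than on $Q_{\ell_0+1}(j')$, while $F'$ favors the second box. So the integral of $|F-F'|$ over $Q_{\ell_0}(j)$ is at least $v\epsilon(N-\ell_0)$. Combining the two bounds, for every $j'$,
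$$\|F-F'\|_1\ge\frac{v\epsilon}3\,\#\{\ell<N:\xi_{I_\ell(j)}\ne\xi'_{I_\ell(j)}\}.$$
Averaging over $j$ and using (9), we obtain, for any positions,
$$W(\Lambda^*(p),\Lambda^*(p'))\ge\frac{v\epsilon}{12}\sum_I2^{-\mathrm{depth}(I)}\,1\{\xi_I\ne\xi'_I\}-o(\epsilon).\tag{10}$$

**Step 4: The bits cannot be recovered.** Draw all bits and positions independently and uniformly. Fix $I$ of odd depth, and condition on the bits and positions of the other intervals.

Switching $\xi_I$ from 0 to 1 adds one of $M$ perturbations to the density. These have disjoint supports, zero integral and squared $L^2$ norm $O(\epsilon^2h^d)$. On their supports, $p\ge t_*\ge c$. So the $\chi^2$ divergence between the two laws of the sample is at most
$$M^{-1}(1+C\epsilon^2h^d)^n\le M^{-1}n^{Cc_0^2}.$$
This tends to zero if $c_0$ is small. For large $n$, every estimator of $\xi_I$ therefore errs with probability at least $\frac14$.

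Given $\hat\Lambda$, choose the member of our finite family whose canonical clustering is closest to it. That clustering is within $2W(\hat\Lambda,\Lambda^*(p))$ of the truth. Each odd depth has total weight one in (10), so
$$\mathbb E\,W(\hat\Lambda,\Lambda^*(p))\ge\frac{v\epsilon}{96}\lfloor N/2\rfloor-o(\epsilon)\ge c\,h^\beta\log n.\qquad∎$$

### Proof of Theorem 7

**Stability.** For $z=(y,t)$, put
$$\omega_p(x,z)=r^{-1}K_r(\Phi_p(x)-y)\,1\{(1-r)p(y)<t<p(y)\}.$$
Its integral over $z$ is $p_r(\Phi_p(x))$, which is at least $p_r(x)$. The joint density of $X\sim p$ and the starting point of the walk is $\Gamma_p(x,z)=p(x)\,\omega_p(x,z)/p_r(\Phi_p(x))$.

Partition the unit cube into cubes of diameter at most $r/2$. On each one, $p_r$ is at least $c_r$ times the probability of that cube. So $\int p/p_r\le C_r$, and hence $\sup_z\int\Gamma_p(x,z)\,dx\le C_r$.

The field $\nabla p_r$ is $C_r$-Lipschitz, and $\|\nabla p_r-\nabla q_r\|_\infty\le C_r\epsilon$. Gronwall's inequality gives $\|\Phi_p-\Phi_q\|_\infty\le C_r\epsilon$, so $\|\omega_p(x,\cdot)-\omega_q(x,\cdot)\|_1\le C_r\epsilon$. After normalizing,
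$$\|\Gamma_p-\Gamma_q\|_1\le\|p-q\|_1+2C_r\epsilon\int p/p_r\le C'_r\epsilon.$$

Let $\gamma$ be the law of $(J,J')$ in (5). The functions $\gamma_{jl}\int\Gamma_p(\cdot,z)\nu_j(z)\,dz$ describe $\Lambda^r(p)$, and the functions $\gamma_{jl}\int\Gamma_q(\cdot,z)\nu'_l(z)\,dz$ describe $\Lambda^r(q)$. Since $\sum_{j,l}\gamma_{jl}\nu'_l\le1$, (2) and (5) give
$$W(\Lambda^r(p),\Lambda^r(q))\le2C_r\sum_{j,l}\gamma_{jl}\|\nu_j-\nu'_l\|_1+2\|\Gamma_p-\Gamma_q\|_1\le C''_r(\Delta+\epsilon).$$
Finally, $\Delta\le\eta(2+\log(k/\eta))$ with $\eta\le2\epsilon$, which proves part 1.

**Convergence.** Let $b=\max_{i\ne j}b_{ij}$, with $b=0$ if $k=1$, and fix $b<t_0<t_1<b_{jj}$. The ascent path from $x$ lies in $C_j(t_1)$ at some finite time. Since $\nabla p_r\to\nabla p$ uniformly, so does the ascent path of $p_r$ for small $r$.

From then on $p_r$ does not decrease along that path, so $p$ stays above $t_1-2\|p_r-p\|_\infty$. For small $r$, the ball of radius $r$ around $\Phi_p(x)$ therefore lies in $C_j(t_0)$. The walk then starts over $C_j(b)$ at a height greater than $(1-r)t_0>b$. The only mode in $C_j(b)$ is $m_j$, so the walk ends there. ∎
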